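# Minimax Ridge Regression Estimation: A Counterexample and a Short Proof of a Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Casella (1977) stated that an adaptive ridge estimator in the normal linear model is minimax whenever its tuning function $r$ is nondecreasing, $r(t)/t$ is nonincreasing, and $r$ obeys an explicit bound with leading constant 2. That theorem cannot be proved at full strength, because it is false. With $p$ coefficients and $m$ error degrees of freedom, we give counterexamples for every $p\ge12$ when $m>160$ or the variance is known, and for every $p\ge18$ whatever the value of $m$.

We show by a short argument that the theorem becomes true when 2 is replaced by $\gamma=1.6107\ldots$. No larger constant works for all $p$ and $m$. The original constant is valid when $p\le11$. It is also valid under a condition on the ridge constants that covers ordinary ridge regression. In that case, if $r\not\equiv0$ and $tr'(t)\to0$, the bound is necessary as well.

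## 1. Introduction

Stein (1956) showed that the usual estimator of a normal mean is inadmissible in three or more dimensions. Hoerl and Kennard (1970) introduced ridge regression to stabilize least squares. The two subjects meet in the linear model

$$Y=Z\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I), \tag{1.1}$$

where $Z$ has full column rank $p$. One asks when a ridge estimator with data-dependent constants is minimax, that is, never has larger risk than least squares.

Thisted (1976) and Strawderman (1978) gave sufficient conditions. Casella (1977) proposed a more general one. Let $D$ be the canonical covariance matrix, $A$ the diagonal matrix of ridge constants, and $r$ the tuning function, all defined in Section 2. His main theorem (Theorem 4.1 of that report) asserts minimaxity when

$$0\le (m+2)\,r(t)\le \kappa\,\frac{\operatorname{tr}AD^2-2\lambda_{\max}AD^2}{\lambda_{\max}A^2D^3}\qquad\text{for all }t>0, \tag{1.2}$$

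with $\kappa=2$. He assumes that $r$ is nondecreasing, that $r(t)/t$ is nonincreasing, and that $r'$ and $r''$ satisfy growth conditions. The argument combines an asymptotic expansion of the risk, based on the tail minimaxity of Berger (1976), with a study of the extrema of the risk.

**The assertion is false**, already for constant $r$. We therefore prove a corrected version. Put

$$g(y)=\frac1{1+y}+\frac1{(1+y)^2},\qquad \gamma=\min_{y\ge0}\{y+g(y)\}=1.6107\ldots. \tag{1.3}$$

The minimum is attained at $y_0=0.5213\ldots$, where $(1+y_0)^3=y_0+3$. Under the two monotonicity assumptions alone, we show that (1.2) implies minimaxity with $\kappa=\gamma$, and that $\gamma$ is the largest constant valid for all $p$, $m$, $A$ and $D$. We also recover $\kappa=2$ when $p\le11$, or when one coordinate maximizes the diagonals of both $AD$ and $AD^2$.

The sufficiency proof uses one risk identity, two covariance inequalities and convexity. It needs no asymptotics and no analysis of extrema. The probabilistic tools are classical. The Poisson representation is that of James and Stein (1961), Baranchik (1970) and Bock (1975). Bock and Casella both use chi-square covariance inequalities, and the integration by parts is in the manner of Stein (1981). We prove the forms that we need.

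Short minimaxity proofs are known for estimators that subtract a random scalar multiple of a fixed linear function of the data; see Maruyama and Strawderman (2005) and Tan (2015). The ridge estimators considered here have that form only when $AD$ is a multiple of the identity. We know of no earlier correction of Casella's theorem. A journal version appeared as Casella (1980); our statements about his results refer to the 1977 report, which we have not compared with the journal text.

Section 2 gives the canonical form, and Section 3 reduces minimaxity to an inequality in one variable. Section 4 proves the main theorem. Section 5 contains the counterexamples and a necessary condition, and Section 6 returns to the conditioning problem.

## 2. The Canonical Problem

Let the loss be $(\delta-\beta)'Q(\delta-\beta)/\sigma^2$, with $Q$ positive definite. Choose $G$ so that $G'G=Q$ and $G'D^{-1}G=Z'Z$, where $D=\operatorname{diag}(d_1,\dots,d_p)$. Let $\hat\beta$ be the least squares estimator, $s$ the residual sum of squares, $X=G\hat\beta$ and $\theta=G\beta$. Then

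$$X\sim N(\theta,\sigma^2D),\qquad s\sim\sigma^2\chi^2_m$$

are independent, and the loss is $|\delta-\theta|^2/\sigma^2$.

The generalized ridge estimator $(Z'Z+G'KG)^{-1}Z'Y$, with $K=\operatorname{diag}(k_i)$, now has components $X_i/(1+k_id_i)$. Casella's choice $k_i=a_ir(t)/t$ gives

$$\delta^R_i=\Big(1-\frac{a_id_i\,r(t)}{a_id_i\,r(t)+t}\Big)X_i,\qquad t=X'D^{-1}X/s, \tag{2.1}$$

where $A=\operatorname{diag}(a_1,\dots,a_p)$ and $a_i>0$.

Throughout, $r:(0,\infty)\to[0,\infty)$ is bounded and nondecreasing, and $r(t)/t$ is nonincreasing. Such an $r$ is locally Lipschitz, satisfies $0\le tr'(t)\le r(t)$ almost everywhere, and is either positive or identically zero. We take $p\ge3$, which (1.2) forces unless $r\equiv0$. The case of known variance $\sigma^2=1$ is included by setting $s\equiv1$ and reading both $m$ and $m+2$ as 1.

Write

$$c_i=a_id_i,\qquad b_i=a_id_i^2,\qquad S=\sum_i b_i,\qquad b^*=\max_i b_i,\qquad \ell=p-2 .$$

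The right side of (1.2) is then $\kappa(S-2b^*)/\max_i b_ic_i$.

The estimator $X$ is minimax with constant risk $\operatorname{tr}D$. Hence $\delta^R$ is minimax if and only if

$$\Delta=E|\delta^R-\theta|^2/\sigma^2-\operatorname{tr}D\le0$$

for all parameter values.

## 3. A Bound on the Risk

Let $\mu=D^{-1/2}\theta/\sigma$ and $w=s/\sigma^2$. Independently of $w$, take

$$J\sim\text{Poisson}(|\mu|^2/2),\qquad N=p+2J,\qquad T\mid J\sim\chi^2_{N+2}.$$

Define

$$\rho=w\,r(T/w),\qquad \rho'=\partial\rho/\partial T,\qquad H_i=\frac{\rho}{(T+c_i\rho)^2}.$$

**Lemma 3.1.** Let $\pi_j=\mu_j^2/|\mu|^2$, or $\pi_j=1/p$ if $\mu=0$. Then $\Delta=\sum_j\pi_j\Delta_j$, where

$$\Delta_j=E\Big\{b_j(N-p)\Big[(c_j\rho+4)H_j-\frac{4T\rho'}{(T+c_j\rho)^2}\Big]-\sum_i b_i(2T+c_i\rho)H_i\Big\}. \tag{3.1}$$

*Proof.* Put $\xi=D^{-1/2}X/\sigma\sim N(\mu,I)$. For fixed $w$, regard $\phi_i=c_i\rho/(T+c_i\rho)$ as a function of $T$. Then $\delta_i^R=(1-\phi_i(|\xi|^2))X_i$, so

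$$\Delta=\sum_i d_i\,E\{(\phi_i^2-2\phi_i)\xi_i^2+2\mu_i\xi_i\phi_i\},$$

with $\phi_i$ evaluated at $|\xi|^2$. Write $J=\sum J_i$, with independent $J_i\sim\text{Poisson}(\mu_i^2/2)$. By Lemma 1 of the Appendix,

$$\Delta=\sum_i d_i\,E\big\{\phi_i^2-2\phi_i+2J_i\big[\phi_i^2+2(N/T-1)\phi_i\big]\big\},$$

with $\phi_i$ now evaluated at $T$. Integration by parts against the $\chi^2_{N+2}$ density replaces $(N/T-1)\phi_i$ by $-2\phi_i'$. Finally, substitute

$$E(2J_i\mid J)=\pi_i(N-p),\qquad \phi_i'=\frac{c_i(T\rho'-\rho)}{(T+c_i\rho)^2}.\qquad\|$$

For $\tau>0$ and $u\ge0$ let

$$\psi_\tau(u)=\frac{2\tau+u}{(\tau+u)^2}=\frac{g(u/\tau)}{\tau}.$$

This function is decreasing and convex in $u$.

**Theorem 3.1.** Suppose $0<(m+2)r\le q$, and put $u_i=qc_i$. Then $\delta^R$ is minimax if, for every $j$ and every $\tau>0$,

$$b_j\,\frac{u_j(\tau-\ell-1)+2(\tau-2\ell)}{(\tau+u_j)^2}\le\sum_{i\ne j}b_i\,\psi_\tau(u_i). \tag{3.2}$$

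*Proof.* The function $\rho$ is nondecreasing in $T$ and in $w$. Also $\rho/T$ is nonincreasing in $T$, and $\rho/w$ is nonincreasing in $w$. It follows that $T^2H_j$ is nondecreasing in $T$ and $H_j/w$ is nonincreasing in $w$. Lemma 2 of the Appendix and the bound $\rho\le qw/(m+2)$ give

$$E(TH_j\mid J)\ge(N-2)E(H_j\mid J),\qquad E(\rho H_j\mid J)\le q\,E(H_j\mid J).$$

Since $0\le N-p=(N-2)-\ell$, we obtain

$$E\{(N-p)(c_j\rho+4)H_j\}\le(u_j+4)\,E\{(N-p)H_j\}\le(u_j+4)\,E\{(T-\ell\rho/q)H_j\}.$$

Insert this in (3.1), drop the nonpositive term containing $\rho'$, and set $\tau=qT/\rho$. The result is

$$\Delta_j\le q\,E\Big\{b_j\frac{(u_j+4)(\tau-\ell)}{(\tau+u_j)^2}-\sum_i b_i\psi_\tau(u_i)\Big\}.$$

Combining the summand $i=j$ with the first term shows that the integrand is the left side of (3.2) minus the right side. ‖

## 4. Sufficient Conditions for Minimaxity

**Theorem 4.1.** Let $r$ be nondecreasing, with $r(t)/t$ nonincreasing, and suppose that (1.2) holds. Then $\delta^R$ is minimax in each of the following cases:

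(a) $\kappa=\gamma$;

(b) $\kappa=2$ and $p\le11$;

(c) $\kappa=2$ and some index maximizes both $a_id_i$ and $a_id_i^2$.

*Proof.* We may assume $r>0$. Let $q$ be the right side of (1.2), and put $M=\max_i b_iu_i=\kappa(S-2b^*)$. Fix $j$ and write

$$b=b_j,\qquad u=u_j,\qquad B=S-b,\qquad V=\frac1B\sum_{i\ne j}b_iu_i .$$

Then

$$bu\le M\le\kappa(B-b),\qquad BV\le(\ell+1)M,\qquad V\le2\ell. \tag{4.1}$$

The last inequality holds because $S\le pb^*$ gives

$$V\le\kappa(\ell+1)\frac{S-2b^*}{S-b^*}\le\kappa\ell .$$

If $\tau\le\ell+1$, the left side of (3.2) is nonpositive, since $\ell+1\le2\ell$. By Jensen's inequality it is therefore enough to prove, for $\tau>\ell+1$, that

$$b\{u(\tau-\ell-1)+2(\tau-2\ell)\}\le B\,\psi_\tau(V)\,(\tau+u)^2. \tag{4.2}$$

*Case (a).* We have $g(y)\ge\gamma-y$ by definition, and $g(y)\ge2-3y$ by convexity. Add these inequalities at $y=V/\tau$ with weights $(B-b)\tau$ and $b\tau$, and use (4.1):

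$$B\psi_\tau(V)\,\tau^2\ \ge\ \gamma(B-b)\tau-BV+2b(\tau-V)\ \ge\ bu(\tau-\ell-1)+2b(\tau-2\ell).$$

This proves (4.2).

*Cases (b) and (c).* Put $U_0=2(B-b)/b$, so that $u\le U_0$ and $B/b=1+U_0/2$. If $u\ge V$, then

$$\psi_\tau(V)(\tau+u)^2\ge\psi_\tau(u)(\tau+u)^2\ge2\tau .$$

The left side of (4.2) is at most $b(u+2)\tau\le2B\tau$, so (4.2) holds.

If $u<V$, put $U=\min(U_0,V)$. By (4.1),

$$u\le U\le V\le2\ell,\qquad V\le\frac{2(\ell+1)U}{U+2}. \tag{4.3}$$

The last bound follows from $BV\le(\ell+1)bU_0$ when $U=U_0$, and from $V\le2\ell$ when $U=V$. Since $B/b\ge1+U/2$, Lemma 3 of the Appendix gives (4.2) provided that

$$3V\le4U+2\tau_0,\qquad\text{where }\tau_0=\frac{(\ell+1)U+4\ell}{U+2}. \tag{4.4}$$

In case (b), (4.3) yields

$$(U+2)(4U+2\tau_0-3V)\ge4\{U^2-(\ell-1)U+2\ell\}.$$

The right side is positive, because the discriminant $\ell^2-10\ell+1$ is negative for $1\le\ell\le9$.

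In case (c), $V\le\max_i u_i=M/b^*\le U_0$. Thus $U=V$, and (4.4) is immediate. ‖

*Remark.* Theorem 3.1 uses only the four monotonicity properties of $\rho$ listed in its proof and the bound on $\rho$. Theorem 4.1 therefore also holds for the two-argument functions $r(X'D^{-1}X,s)$ of Casella's Corollary 4.1, whose conditions (iii)–(v) are those four properties.

## 5. Necessary Conditions and Counterexamples

We first show that the dimension 11 and the constant $\gamma$ in Theorem 4.1 cannot be increased.

**Theorem 5.1.** For $1<B\le p-1$, let

$$d_1=1,\qquad d_2=\dots=d_p=\Big(\frac B{p-1}\Big)^2,\qquad A=D^{-3/2},\qquad r\equiv\frac{\kappa(B-1)}{m+2}.$$

Then (1.2) holds with equality, but $\delta^R$ is not minimax in the following cases:

(a) $\kappa=2$, $B=13/4$, and either $p\ge18$, or $p\ge12$ with $m>160$ or known variance;

(b) $\kappa>\gamma$, $B$ is sufficiently large, and $m=p$ is sufficiently large given $B$.

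A constant $r$ also meets Casella's conditions on $r'$ and $r''$. Part (a) thus contradicts his Theorem 4.1 and the sufficiency half of his Theorem 5.1.

*Proof.* Here $A^2D^3=I$, $b_1=b^*=1$ and $S=B+1$, which gives equality in (1.2). Put $q=\kappa(B-1)$ and $u_i=qc_i$. Then $u_1=q$, and $b_iu_i=q$ for all $i$.

Take $\mu=(\mu_1,0,\dots,0)$. In (3.1) we have $\rho=rw$ and $\rho'=0$. Absorbing one factor $w$ into the $\chi^2_m$ density gives the exact formula

$$\Delta=mr\,E(F),\qquad F=\frac{(N-p)(qW+4)}{(T+qW)^2}-\sum_ib_i\psi_T(u_iW), \tag{5.1}$$

where $W\sim\chi^2_{m+2}/(m+2)$ is independent of $(N,T)$. We have $EW=1$ and $\nu:=EW^2=1+2/(m+2)$. For known variance, $W=\nu=1$.

(a) Now $q=9/2$ and $2S=q+4$. For $x\ge0$, Taylor's theorem gives

$$\frac1{(T+x)^2}\ge\frac1{T^2}-\frac{2x}{T^3},\qquad \psi_T(x)\le\frac2T-\frac{3x}{T^2}+\frac{4x^2}{T^3}.$$

Given $N$, the means of $T^{-1}$, $T^{-2}$ and $T^{-3}$ are

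$$\frac1N,\qquad\frac1{N(N-2)},\qquad\frac1{N(N-2)(N-4)}.$$

Put $C=4\nu\sum b_iu_i^2$. Using $N-p\le N-4$, we get

$$\begin{aligned}N(N-2)\,E(F\mid N)&\ge(N-p)(q+4)-2q(\nu q+4)-(N-2)(q+4)+3pq-\frac C{N-4}\\&=5p-19-\frac{81}2\,\nu-\frac C{N-4}.\end{aligned}$$

The constant $5p-19-81\nu/2$ is positive for $p\ge12$ if $\nu<82/81$, which holds when $m>160$ or the variance is known. It is positive for $p\ge18$ and all $m$, because $\nu\le5/3$.

In these cases there are $\epsilon>0$ and $N_0$ such that $E(F\mid N)\ge\epsilon N^{-2}$ for $N\ge N_0$. For $N<N_0$ the conditional mean is bounded below. As $\mu_1\to\infty$, the first range contributes at least a positive multiple of $\mu_1^{-4}$ to $E(F)$. The second range has exponentially small probability. Hence $\Delta>0$ for large $\mu_1$.

(b) Fix $B$ and put $z=\kappa/y_0>1$. Take $\mu_1^2=(z-1)p$ and let $m=p\to\infty$. Then $N/p\to z$, $T/p\to z$ and $W\to1$ in probability, so

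$$pF\to\frac1z\Big\{\Big(1-\frac1z\Big)(q+4)-2-B\,g\Big(\frac q{Bz}\Big)\Big\} \tag{5.2}$$

in probability. Also $pF\ge-2Sp/T$, and $E(p/T)^2\le3$, so the negative parts are uniformly integrable. By Fatou's lemma, $\liminf pE(F)$ is at least the right side of (5.2).

As $B\to\infty$, the expression in braces, divided by $B$, tends to

$$\kappa-y_0-g(y_0)=\kappa-\gamma>0 .$$

Thus $\Delta>0$ once $B$, and then $p$, is large. ‖

Lemma 3.1 also locates a gap in Casella's argument. His equation (4.7) requires every derivative with respect to $\theta_i^2$ to vanish at a nonzero extremum. This need not happen when some $\theta_i=0$. By Lemma 3.1, the maximum of the risk over each sphere $|\mu|=\text{constant}$ is attained on a coordinate axis, so these are the points that matter.

**Theorem 5.2.** Suppose $r\not\equiv0$ and $tr'(t)\to0$ as $t\to\infty$. Put $r_\infty=\sup r$ and $q=(m+2)r_\infty$. If $\delta^R$ is minimax, then

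$$b_j(c_jq+4)\le2S\qquad\text{for every }j. \tag{5.3}$$

*Proof.* Let $\mu$ lie on the $j$th axis, with $\lambda=|\mu|^2\to\infty$. In probability, $N/\lambda\to1$, $T/\lambda\to1$, $\rho\to r_\infty w$ and $T\rho'\to0$. So $\lambda$ times the integrand of (3.1) tends to

$$r_\infty w\{b_j(c_jr_\infty w+4)-2S\}.$$

Its absolute value is at most a constant times $(w+w^2)\lambda(N/T^2+1/T)$. This quantity is bounded in $L^{9/8}$, since $E(T^{-9/4}\mid N)=O(N^{-9/4})$ for $N\ge3$, and

$$EN^{-2}\le E\frac1{(J+1)(J+2)}\le\frac4{\lambda^2}.$$

We may therefore take expectations, which gives $\lambda\Delta\to mr_\infty\{b_j(c_jq+4)-2S\}$. ‖

**Corollary 5.1.** Suppose that $r\not\equiv0$, that $tr'(t)\to0$, and that some index maximizes both $a_id_i$ and $a_id_i^2$. Then $\delta^R$ is minimax if and only if (1.2) holds with $\kappa=2$.

*Proof.* Sufficiency is Theorem 4.1(c). The common index also maximizes $b_ic_i$, so (5.3) at that index is (1.2). ‖

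## 6. Minimaxity and Conditioning

To improve conditioning, Casella recommends taking $a_i\ge a_j$ whenever $d_i\ge d_j$. Ordinary ridge regression, $A=aI$, is an example. Under this ordering, the coordinate with the largest $d_i$ maximizes $a_i$, $a_id_i$ and $a_id_i^2$, so Corollary 5.1 applies. A minimax estimator with $r\not\equiv0$ and $tr'(t)\to0$ then requires

$$2<\frac{\operatorname{tr}AD^2}{\lambda_{\max}AD^2}\le\frac{\operatorname{tr}D^2}{\lambda_{\max}D^2}.$$

This fails when one variance dominates the rest. Casella's conclusion that minimaxity and stability can conflict is therefore unaffected.

Theorem 4.1(c) also covers the spherically symmetric choice $A=aD^{-1}$ and Strawderman's choice $A=aD^{-2}$. The counterexample $A=D^{-3/2}$ lies between them.

We have not determined the best constant in (1.2) for each fixed pair $(p,m)$. In particular, Theorems 4.1 and 5.1 do not decide whether $\kappa=2$ is always sufficient when $12\le p\le17$ and $m\le160$.

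## Appendix: Computational Lemmas

Let $f_n$ denote the $\chi^2_n$ density. It satisfies $xf_n(x)=nf_{n+2}(x)$.

**Lemma 1.** Let $\xi\sim N_p(\mu,I)$, and let $J_i\sim\text{Poisson}(\mu_i^2/2)$ be independent. Put $N=p+2\sum J_i$, and given the $J_i$ let $T\sim\chi^2_{N+2}$. For bounded measurable $h$,

$$E\{\xi_i^2h(|\xi|^2)\}=E\{(1+2J_i)h(T)\},\qquad E\{\mu_i\xi_ih(|\xi|^2)\}=E\{2J_i(N/T)h(T)\}.$$

*Proof.* The density of $\xi_i$ is $e^{-\mu_i^2/2}e^{\mu_ix}\varphi(x)$, where $\varphi$ is the standard normal density. In an integral against an even function, $e^{\mu_ix}$ and $\mu_ixe^{\mu_ix}$ may be replaced by their even parts,

$$\sum_k\frac{(\mu_ix)^{2k}}{(2k)!}\qquad\text{and}\qquad\sum_k2k\,\frac{(\mu_ix)^{2k}}{(2k)!}.$$

The measure $e^{-\mu_i^2/2}(\mu_ix)^{2k}\varphi(x)\,dx/(2k)!$ has mass $P(J_i=k)$. After normalization, it gives $x^2$ the law $\chi^2_{1+2k}$.

We may thus treat the $\xi_i^2$ as conditionally independent $\chi^2_{1+2J_i}$ variables, and replace the factor $\mu_i\xi_i$ by $2J_i$. Now apply $xf_n=nf_{n+2}$, with $n=1+2J_i$ for the first formula and $n=N$ for the second. ‖

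**Lemma 2.** Let $x\sim\chi^2_n$ and $n+2a>0$, and let $h(x)$ and $xh(x)$ be integrable. If $x^{-a}h(x)$ is nondecreasing, then

$$E\{xh(x)\}\ge(n+2a)\,Eh(x).$$

If $x^{-a}h(x)$ is nonincreasing, the inequality is reversed.

*Proof.* Put $\tilde h(y)=y^{-a}h(y)$ and let $y\sim\chi^2_{n+2a}$. Since $x^af_n(x)$ is proportional to $f_{n+2a}(x)$, the difference of the two sides is a positive multiple of

$$E\{(y-Ey)(\tilde h(y)-\tilde h(Ey))\}.$$

The integrand has the stated sign. ‖

Theorem 3.1 uses this lemma with $(n,a)=(N+2,-2)$ and $(n,a)=(m,1)$. The next lemma is needed only for cases (b) and (c) of Theorem 4.1.

**Lemma 3.** Suppose that $u\ge0$ and $\tau>\ell+1$, and that (4.3) and (4.4) hold. With $P=(1+U/2)\psi_\tau(V)$,

$$u(\tau-\ell-1)+2(\tau-2\ell)\le P(\tau+u)^2 .$$

*Proof.* First let $\tau<U$. Then $\tau<2\ell$, so the left side is at most $u\tau/2\le(\tau+u)^2/8$. Since $V\le2\ell<2\tau$, we have $P\ge(\tau/2)\psi_\tau(2\tau)=2/9$, which suffices.

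Now let $\tau\ge U$. We have $(\tau+u)^2\ge(\tau+U)(\tau+2u-U)$. After this replacement both sides are linear in $u$, so we need only check $u=0$ and $u=U$.

For $u=0$, note that $V\le(\ell+1)U\le\tau U$ by (4.3). Hence $(1+U/2)(2\tau+V)\ge2(\tau+V)$, that is, $P\ge2/(\tau+V)$. Therefore

$$P(\tau^2-U^2)\ge\frac{2(\tau^2-U^2)}{\tau+V}\ge2(\tau-V)\ge2(\tau-2\ell).$$

For $u=U$, the left side equals $(U+2)(\tau-\tau_0)$. The tangent to the convex function $\psi_\tau$ at $U$, together with (4.4), gives

$$(\tau+U)^2\psi_\tau(V)\ge2\tau+U-\frac{3\tau+U}{\tau+U}(V-U)\ge2\tau+4U-3V\ge2(\tau-\tau_0).$$

Multiplying by $1+U/2$ completes the proof. ‖
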